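# JOINT NOISE COVERAGE FROM REARRANGED MARGINALS UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A denoising anomaly detector is supervised only where its corrupted training inputs land. The rearrangement theorem behind kurtosis-guided denoising score matching (K-DSM) bounds the probability that one noisy feature falls outside its highest-density region. However, it gives no guarantee for the joint distribution on which the network trains. We extend the theorem to $d$ arbitrarily dependent features, using the same rearranged marginals and no further assumptions. For $d=1$, our bound is exactly the original one. For regular marginals, we show that it is also sharp as $d$ grows: worst-case joint coverage follows an explicit Gaussian curve, with error $O(d^{-1/2})$, up to logarithmic factors for light tails. The curve is located by one statistic per feature, the entropy of its clipped marginal. This determines the least noise that guarantees joint coverage. It also yields a kurtosis rule that is valid in every dimension, in which the scale grows as the fourth root of kurtosis.

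## 1 INTRODUCTION

Anomaly detectors must score observations in regions that contain little training data. Denoising score matching (Vincent, 2011) reaches these regions by adding noise to normal observations. It is therefore useful to know how much noise is enough.

Anonymous (2027, Theorem 1) answers this question for one feature. Let $X$ have density $p$ on $\mathbb R$, let $A$ be a highest-density region, and let $X^\star$ follow the symmetric decreasing rearrangement $p^\star$. For independent standard Gaussian $Z$,

$$\Pr(X+\sigma Z\notin A)\ \ge\ C_{p^\star}(\sigma):=\Pr\bigl(|X^\star+\sigma Z|>|A|/2\bigr).\tag{1}$$

That work identifies two limits of its analysis. The guarantee concerns marginals only, and the affine kurtosis rule that approximates it carries no guarantee.

The first limit is not removed by rearranging in $\mathbb R^d$, because that requires the joint density. The marginals determine neither the joint highest-density region nor its volume. We therefore study the worst case over all dependence structures. We make three contributions:

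- **A joint coverage certificate.** Theorem 1 bounds joint coverage for arbitrary marginal densities, arbitrary dependence, and every $d$. It contains Eq. (1) as the case $d=1$. It also identifies exactly how large the joint highest-density region can be.
- **A matching worst case.** Theorem 2 evaluates the certificate for regular marginals and constructs joint distributions that match it as $d$ grows. No bound based on the marginals can be asymptotically better.
- **Noise rules with guarantees.** We find the least sufficient noise through the term of order $d^{-1/2}$, and through the term of order $(\log d)/d$ for heavier tails. We also give a closed-form kurtosis rule that needs no near-Gaussian assumption.

## 2 JOINT COVERAGE FROM REARRANGED MARGINALS

**Joint coverage.** Fix $\tau\in(0,1)$. A *normal region* of a density $p$ on $\mathbb R^d$ is a set $A$ with $\int_Ap=1-\tau$ and $\{p>\lambda\}\subseteq A\subseteq\{p\ge\lambda\}$ for some $\lambda>0$. Its volume $|A|$ is a value of the mass-volume curve (Clémençon & Thomas, 2018).

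Fix symmetric decreasing densities $p_1^\star,\dots,p_d^\star$ on $\mathbb R$, called *profiles*. Let $\mathcal F$ contain every density on $\mathbb R^d$ whose $j$th marginal has rearrangement $p_j^\star$ for each $j$. For $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)\succ0$, the worst-case joint coverage is

$$\mathcal C(D)=\inf_{p\in\mathcal F,\ A}\Pr(X+DZ\notin A).$$

Here $X\sim p$ and $Z\sim\mathcal N(0,I_d)$ are independent, and $A$ ranges over the normal regions of $p$.

### 2.1 Noise Calibration with Clipped Marginal Entropy

We summarize each profile in three steps:

1. **Clipping.** Find the height $t_j$ with $\int\min(p_j^\star,t_j)=\tau$, and set $g_j=\min(p_j^\star,t_j)/\tau$.
2. **Entropy.** Compute $h_j=-\int g_j\log g_j\in(-\infty,\infty]$.
3. **Scale.** Let $a_j=e^{h_j}/\sqrt{2\pi e}$ be the standard deviation of a Gaussian with this entropy.

Write $H=\sum_jh_j$ and $\bar a=(\prod_ja_j)^{1/d}$. Among all subpopulations of mass $\tau$, the clipped profile has the largest entropy. Unfavorable dependence makes these subpopulations coincide across features, which enlarges the normal region.

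### 2.2 Analysis of Joint Coverage

**A certificate in every dimension.** Define

$$W=\inf\Bigl\{\int_{\mathbb R^d}\Bigl(1-\sum_jw_j(x_j)\Bigr)_+dx\ :\ w_j\ge0,\ \ \sum_j\int w_jp_j^\star\le\tau\Bigr\}.\tag{2}$$

Let $B_r$ be the centered ball of radius $r$, and choose $r$ so that $|B_r|\det D=W$. Let $X_j^\star\sim p_j^\star$ be independent of $Z$, and let $e_j$ be the $j$th unit vector. With $\rho^2\sim\chi^2_{d+2}$ and $\zeta=\prod_j(\sigma_j\|p_j^\star\|_2^2)^{1/d}\in(0,\infty]$, set

$$G_1(D)=1-\min_j\ \sup_{|B|\le W}\Pr(X_j^\star e_j+DZ\in B),$$

$$G_2(D)=1-\mathbb E\min\Bigl\{1-\tau,\ \Bigl(\frac{\sqrt{8\pi}\,\zeta\rho}{d}\Bigr)^{1/2}\Bigl(\frac r\rho\Bigr)^{d/2}\Bigr\}-\Bigl(1+\frac d{4r^2}\Bigr)^{-d/2}.$$

The first bound uses the full shape of one profile. The second combines the spread of all profiles.

**Theorem 1 (Joint coverage under marginal rearrangement).** *For every $d\ge1$ and arbitrary profiles:*

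*(a) The supremum of $|A|$ over normal regions of densities in $\mathcal F$ equals $W$. Moreover, $W$ is finite and $W\le e^H$.*

*(b) For every $p\in\mathcal F$, every normal region $A$ of $p$, and every $D$,*

$$\Pr(X+DZ\notin A)\ \ge\ G(D):=\max\{\tau,\ G_1(D),\ G_2(D)\}.$$

*(c) For $d=1$, $G(\sigma)=\mathcal C(\sigma)=C_{p_1^\star}(\sigma)$.*

*Proof sketch.* Part (a) is a duality between additive weights and bounded densities with constrained marginals. The bound $G_1$ follows by rearranging the slices of $A$. For $G_2$, we write the noise as a mixture of uniform laws on balls and remove the dependence with Hölder's inequality. Appendix A gives the complete proof.

**The worst case in high dimension.** For $K\ge1$ and $\beta\ge0$, call a profile *$(K,\beta)$-regular* if it is positive, its variance is at most $K$, and its logarithm is locally Lipschitz with

$$|(\log p_j^\star)'(x)|\le K(1+|x|)^\beta\quad\text{almost everywhere}.$$

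Laplace, logistic, and finite-variance Student profiles are regular with $\beta=0$. The Gaussian is regular with $\beta=1$. Put $\eta_d=1$ if $\beta<1$, and $\eta_d=(\log d)^{(1+\beta)/2}$ otherwise. Let $\phi$ and $\Phi$ be the standard Gaussian density and CDF.

**Theorem 2 (Sharp worst-case coverage).** *Suppose that all profiles are $(K,\beta)$-regular and all $\sigma_j\in[1/K,K]$. Define*

$$\Delta=\frac{\sum_j\log(\sigma_j/a_j)+\frac32\log d}{\sqrt{d/2}}.$$

*There are $c,C,d_0>0$, depending only on $(K,\beta,\tau)$, such that for $d\ge d_0$,*

$$c\,e^Hd^{-3/2}\le W\le C\,e^Hd^{-3/2},\tag{3}$$

$$\tau+(1-\tau)\Phi(\Delta)-\frac C{\sqrt d}\ \le\ G(D)\ \le\ \mathcal C(D)\ \le\ \tau+(1-\tau)\Phi(\Delta)+\frac{C\eta_d}{\sqrt d}.\tag{4}$$

*Proof sketch.* Weights proportional to $(\log(t_j/p_j^\star))_+$ bound $W$, and $G_2$ then gives the lower bound. The matching distribution has three main parts. A nearly flat part, of mass slightly above $\tau$, forces a low density threshold. A core concentrated along a curve carries most of the remaining mass. A light cushion around the core exceeds the threshold, so noisy core observations that land in it remain normal. Appendix B gives the complete proof.

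### 2.3 Noise Allocation

The profiles and scales in Theorem 2 may differ across features, but $\Delta$ depends on the noise only through $\det D$.

**Corollary 1 (Least noise at prescribed joint coverage).** *In the setting of Theorem 2, suppose $2/K\le\bar a\le K/2$. Fix $\alpha\in(\tau,1)$ and put $z=\Phi^{-1}\bigl(\frac{\alpha-\tau}{1-\tau}\bigr)$. Let $s^2$ be the infimum of $d^{-1}\sum_j\sigma_j^2$ over scales in $[1/K,K]$ with $\mathcal C(D)\ge\alpha$. As $d\to\infty$,*

$$\log s=\log\bar a+\frac z{\sqrt{2d}}-\frac{3\log d}{2d}+O\Bigl(\frac{\eta_d}d\Bigr).$$

*A shared scale achieves this expansion.*

For $\beta\ge1$, the remainder absorbs the logarithmic term. Unequal scales save noise under separate marginal requirements (Anonymous, 2027, Corollary 1). Under the worst-case joint requirement, they give no saving at the accuracy of this expansion.

**Corollary 2 (A kurtosis rule with a joint guarantee).** *Let $d\ge1$, $\alpha\in(0,1)$, and let the profiles be arbitrary. Define $x_\alpha$ by $\Pr(\chi_d^2>x_\alpha)=\alpha$, and let $\theta^2=2e\,\Gamma(1+d/2)^{2/d}/x_\alpha$. If $\sigma_j\ge\theta a_j$ for all $j$, then $\mathcal C(D)\ge\alpha$. If $p_j^\star$ has variance $v_j$ and kurtosis at most $\kappa_j$, then*

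$$a_j\le\sqrt{v_j}\,\min\bigl\{\tau^{-1/2},\ 0.8\,(\kappa_j/\tau)^{1/4}\bigr\}.\tag{5}$$

*For $\tau\le1/4$ and every $\kappa_j\ge4$, some regular profile with $v_j=1$ and kurtosis at most $\kappa_j$ attains at least $3/5$ of this bound.*

Thus $\theta$ times the right side of Eq. (5) is a certified noise scale. Since $\theta\to1$, Corollary 1 shows that a kurtosis bound permits at most a constant-factor improvement in high dimension. Appendix C proves both corollaries.

## 3 RELATED WORK

**Coverage and rearrangement.** The closest result is Eq. (1), from which we take the coverage criterion and the use of the Riesz inequality. Livernoche et al. (2026) use a simpler marginal criterion based on displacement from the mode. Wang & Madiman (2014) and Juškevičius & Lee (2015) compare sums of independent random vectors with sums of symmetrized ones. Their bounds need information about each vector's joint density, whereas ours use only its marginals.

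**Problems with given marginals.** Theorem 1(a) belongs to the duality theory of marginal problems (Kellerer, 1984) and is close to Levin's duality for capacity-constrained transport (see Korman et al., 2015). Its easy direction resembles the randomized Markov inequality of Ramdas & Manole (2023). Cattaneo et al. (2025) optimize the concentration of a coordinate maximum over all copulas. In our problem, the target region also changes with the copula. We know of no earlier determination of $\mathcal C(D)$ for growing $d$.

**Moment bounds and asymptotics.** Li et al. (2026) obtain exact one-dimensional tail bounds under bounded kurtosis, without noise or a density-dependent region. Our nearly flat distribution is a smoothed version of conditioning on a sufficient statistic (Diaconis & Freedman, 1988). The form of Corollary 1 parallels finite-blocklength expansions in information theory (Polyanskiy et al., 2010).

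## 4 EXAMPLES

**Entropy scales.** For the standard Gaussian profile, define $b$ by $\Pr(\chi_3^2>b^2)=\tau$. Direct integration gives

$$e^{h_j}=\frac{\tau}{\phi(b)}\exp\Bigl\{\frac12-\frac{b^2(1-\Phi(b))}\tau\Bigr\}.$$

For the unit-variance Laplace profile, define $b>0$ by $(1+b)e^{-b}=\tau$. Then $e^{h_j}=\sqrt2\,(1+b)e^{1/(1+b)}$. At $\tau=0.02$, these formulas give $a_j\approx1.80$ and $a_j\approx2.71$, respectively.

**Marginal versus joint coverage.** With standard Gaussian marginals and $\tau=0.02$, K-DSM's default scale $0.5$ gives every feature coverage of about $0.037$. By Theorem 2, worst-case joint coverage nevertheless tends to $0.02$, its value without noise. The same holds for every fixed shared scale below $\bar a\approx1.80$. For every fixed scale above $\bar a$, joint coverage tends to one uniformly over all dependence structures.

## 5 CONCLUSION

Rearranged marginals suffice to certify joint coverage under arbitrary dependence. The certificate is exact for one feature and asymptotically exact for many regular features. Clipped entropy determines the required noise, and kurtosis bounds it through a fourth root.

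**Limitations.** For fixed $d\ge2$, we prove exactness of the volume $W$ but not of $G$. The constants in Theorem 2 are not computed. The extremal distributions are strongly dependent, so a particular dataset may need much less noise. All results concern population densities and coverage. They do not address histogram estimation or detection accuracy.

## REFERENCES

Anonymous. Kurtosis-guided denoising score matching for tabular anomaly detection. Submission to ICLR, 2027.

M. D. Cattaneo, R. P. Masini, and W. G. Underwood. Sharp anti-concentration inequalities for extremum statistics via copulas. arXiv:2502.07699, 2025.

S. Clémençon and A. Thomas. Mass volume curves and anomaly ranking. *Electronic Journal of Statistics*, 12(2):2806–2872, 2018.

P. Diaconis and D. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability*, 1, 1988.

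T. Juškevičius and J. D. Lee. Small ball probabilities, maximum density and rearrangements. arXiv:1503.09190, 2015.

H. G. Kellerer. Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 1984.

J. Korman, R. J. McCann, and C. Seis. An elementary approach to linear programming duality with application to capacity constrained transport. *Journal of Convex Analysis*, 22(3):797–808, 2015.

X. Li, A. Han, J. Jiang, and J. Gao. The exact worst-case tail probability under bounded kurtosis. arXiv:2607.05226, 2026.

E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, 2nd edition, 2001.

V. Livernoche, J. Zan, and R. Rabbany. Kurtosis-guided denoising score matching for tabular anomaly detection. arXiv:2605.06955, 2026.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5), 2010.

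A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

L. Wang and M. Madiman. Beyond the entropy power inequality, via rearrangements. *IEEE Transactions on Information Theory*, 60(9), 2014.

## APPENDIX

We use two results from Lieb & Loss (2001, Theorems 3.7 and 1.14).

- **Riesz inequality.** Nonnegative functions on $\mathbb R^n$ whose positive superlevel sets have finite measure satisfy $\int f_1(f_2*f_3)\le\int f_1^\star(f_2^\star*f_3^\star)$.
- **Bathtub principle.** For $k\ge0$, the integral $\int fk$ over $0\le f\le\lambda$ with $\int f\le m$ is maximized by putting $f=\lambda$ on a set of volume $m/\lambda$ where $k$ is largest.

We write $h(f)=-\int f\log f$. The $j$th marginal of a function $q$ on $\mathbb R^d$ is $q_j$.

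## A JOINT COVERAGE: PROOF OF THEOREM 1

### A.1 The largest normal region

Fix marginals $p_j$ with rearrangements $p_j^\star$. Let $V$ be the supremum of $|A|$ over joint densities with exactly these marginals. We show that $V=W$.

**Rearrangement invariance.** Consider Eq. (2) with $p_j$ in place of $p_j^\star$. We may set $w_j=1$ on $\{p_j=0\}$. For independent $X_j\sim p_j$, the objective then equals

$$\mathbb E\Bigl[\Bigl(1-\sum_jw_j(X_j)\Bigr)_+\Big/\prod_jp_j(X_j)\Bigr].$$

Replacing $w_j(X_j)$ by its conditional expectation given $p_j(X_j)$ preserves the constraint. By Jensen's inequality, it does not increase the objective. The infimum therefore depends only on the laws of the variables $p_j(X_j)$. Rearrangement preserves these laws, so the infimum is $W$. It is finite, as seen by taking each $w_j$ to indicate the complement of a long interval.

**Proof that $V\le W$.** Let $f=(1-\sum_jw_j)_+$ be integrable, with feasible weights. Then $0\le f\le1$, and $\int fp\ge1-\tau$ for every joint density $p$ with these marginals. If $A$ has threshold $\lambda$, then $(p-\lambda)(1_A-f)\ge0$. Integration gives $\lambda(\int f-|A|)\ge\int fp-(1-\tau)\ge0$.

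**Proof that $W\le V$.** We first show that every integrable $q$ with $0\le q\le\lambda$ satisfies

$$\int q-\lambda V-\sum_j\int(q_j-p_j)_+\le\tau.\tag{6}$$

Put $q'=q\prod_j\min(1,p_j/q_j)$, where a factor is one when $q_j=0$. Then $q_j'\le p_j$ and $\int q-\int q'\le\sum_j\int(q_j-p_j)_+$. Add to $q'$ the product of the residuals $p_j-q_j'$, normalized to mass $1-\int q'$. This gives a joint density $p\ge q'$ with marginals $p_j$. For its normal region $A$, we have $\int q'\le\lambda|A|+\tau\le\lambda V+\tau$. This proves Eq. (6).

For $\mathbf f\in L^1(\mathbb R)^d$, define

$$F(\mathbf f)=\sup_{\lambda\ge0,\ q\in L^1,\ 0\le q\le\lambda}\Bigl\{\int q-\lambda V-\sum_j\int(q_j-f_j)_+\Bigr\}.$$

At $\mathbf p=(p_1,\dots,p_d)$, Eq. (6) gives $0\le F(\mathbf p)\le\tau$. The function $F$ is thus finite, Lipschitz, concave, and positively homogeneous. By the Hahn–Banach theorem, it has a supergradient $\mathbf w\in L^\infty(\mathbb R)^d$ at $\mathbf p$. Testing the supergradient inequality at $0$ and $2\mathbf p$ gives

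$$\langle\mathbf w,\mathbf p\rangle=F(\mathbf p)\le\tau,\qquad F(\mathbf f)\le\langle\mathbf w,\mathbf f\rangle\ \text{ for all }\mathbf f.$$

Since $F(\mathbf f)\ge0$ for $\mathbf f\ge0$, the weights are nonnegative. Now take $q=1_B$ with $|B|<\infty$, $\lambda=1$, and $f_j=q_j$. This yields $\int_B(1-\sum_jw_j)\le V$. The supremum over $B$ gives $W\le V$.

**The entropy bound.** Assume $H<\infty$. Put

$$\ell_j=\bigl(\log(t_j/p_j^\star)\bigr)_+,\qquad L_j=\int\ell_jg_j,\qquad L=\sum_jL_j,\qquad T(x)=\sum_j\ell_j(x_j)-L.$$

Then $g_j=(t_j/\tau)e^{-\ell_j}$ and $h_j=\log(\tau/t_j)+L_j$. Hence

$$\prod_jg_j(x_j)=e^{-H-T(x)}.\tag{7}$$

Also $\int\ell_jp_j^\star=\tau L_j$, because $p_j^\star=\tau g_j$ wherever $\ell_j>0$. If $L>0$, the weights $\min(1,\ell_j/L)$ are therefore feasible. With expectation under $\prod_jg_j$, they give

$$W\le\frac{e^H}{L}\,\mathbb E\bigl[(-T)_+e^T\bigr]\le e^H,\tag{8}$$

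where the last step uses $T\ge-L$. If $L=0$, each $g_j$ is uniform on $\{p_j^\star>0\}$, and the weights $1\{p_j^\star=0\}$ give $W\le e^H$. This proves (a).

### A.2 Coverage bounds

A normal region has the largest mass among sets of its volume. Thus $\Pr(X\in A-Dz)\le1-\tau$ for every $z$, and coverage is at least $\tau$.

**The bound $G_1$.** For $d=1$, the Riesz inequality gives this bound directly. For $d\ge2$, fix $j$ and let $v(y)$ be the $(d-1)$-dimensional volume of the slice of $A$ at $x_j=y$. Let $\Psi(v)$ be the largest probability that the other noise coordinates assign to a set of volume $v$. Centered ellipsoids attain it, and $\Psi$ is continuous and increasing with $\Psi(0)=0$. Conditioning on $(X,Z_j)$ and then applying the Riesz inequality gives

$$\Pr(X+DZ\in A)\le\mathbb E\,\Psi\bigl(v(X_j+\sigma_jZ_j)\bigr)\le\mathbb E\,\Psi\bigl(v^\star(X_j^\star+\sigma_jZ_j)\bigr).$$

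The last expression is $\Pr(X_j^\star e_j+DZ\in B)$, where $B$ has the optimal ellipsoids of volumes $v^\star(y)$ as its slices. Since $|B|=|A|\le W$, coverage is at least $G_1$.

**The bound $G_2$.** Replace $X$ and $A$ by $D^{-1}X$ and $D^{-1}A$, and let $p$ denote the new density. The noise is now $Z$, and $|A|=|B_s|$ for some $s\le r$. The intersection $B_t\cap(B_t+y)$ lies in a ball of squared radius $(t^2-|y|^2/4)_+$. Therefore

$$|B_t\cap(B_t+y)|\le|B_t|\,e^{-d|y|^2/(8t^2)}.\tag{9}$$

First consider observations that start in $A$. Comparing radial densities shows that $Z$ has the law of $\rho\Theta$, where $\Theta$ is uniform on $B_1$ and independent of $\rho$. Let $b_t$ be the uniform density on $B_t$, and let $X'$ be an independent copy of $X$. By Eq. (9) and Hölder's inequality,

$$|B_t|\,\|p*b_t\|_2^2\le\mathbb E\,e^{-d|X-X'|^2/(8t^2)}\le\prod_j\Bigl(\mathbb E\,e^{-d^2(X_j-X_j')^2/(8t^2)}\Bigr)^{1/d}\le\frac{\sqrt{8\pi}\,\zeta t}d.$$

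The last step holds because the density of $X_j-X_j'$ is at most $\sigma_j\|p_j^\star\|_2^2$. By Cauchy–Schwarz,

$$\Pr(X\in A,\ X+t\Theta\in A)\le\min\bigl\{1-\tau,\ |B_r|^{1/2}\|p*b_t\|_2\bigr\}.$$

Averaging over $t=\rho$ bounds $\Pr(X\in A,\ X+Z\in A)$ by the expectation in $G_2$.

Next consider observations that start outside $A$. The threshold of $A$ is at most $1/|A|$, so $p1_{A^c}$ has height at most $1/|B_s|$ and mass at most one. The function $x\mapsto\Pr(x+Z\in B_s)$ is radially decreasing. The Riesz inequality, the bathtub principle, and Eq. (9) give

$$\Pr(X\notin A,\ X+Z\in A)\le\Pr(s\Theta+Z\in B_s)\le\mathbb E\,e^{-d|Z|^2/(8s^2)}\le\Bigl(1+\frac d{4r^2}\Bigr)^{-d/2}.$$

Adding the two estimates proves (b).

For $d=1$, part (a) gives $W=|A|$. The density of $X_1^\star+\sigma Z$ is symmetric decreasing, so $G_1=C_{p_1^\star}$. The profile itself, with its centered interval, has exactly this coverage. Hence $C_{p_1^\star}\le G\le\mathcal C\le C_{p_1^\star}$, which proves (c). ∎

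## B WORST-CASE COVERAGE: PROOF OF THEOREM 2

In this section $p_j=p_j^\star$ and $d$ is sufficiently large. Constants depend only on $(K,\beta,\tau)$, and unnumbered ones may change between occurrences.

### B.1 Clipped profiles

We also clip at masses $m\in[\tau,(1+\tau)/2]$. In B.1 and B.2, the symbols $t_j,g_j,\ell_j,L_j,T$ refer to mass $m$, and the entropies are $h_j(m)$ and $H(m)$. Equation (7) holds with $H(m)$. Expectations are under $\prod_jg_j$, and $\psi_j$ is the characteristic function of $\ell_j-L_j$.

For every density $f\le p_j/m$, Gibbs' inequality gives

$$h(f)\le-\int f\log g_j=\log\frac m{t_j}+\int\ell_jf\le h_j(m).\tag{10}$$

**Lemma 1.** *Uniformly in $j$ and $m$:*

*(i) $c\,e^{-K(1+|x|)^{1+\beta}}\le p_j(x)\le C$ and $c\le t_j\le C$.*

*(ii) $\mathbb E\ell_j^3\le C$, $L_j\ge c$, and $|\psi_j(\xi)|\le e^{-c\min(\xi^2,1)}$.*

*(iii) $|h_j(m)|\le C$ and $h_j(m)\ge h_j(\tau)-C(m-\tau)$.*

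*Proof.* Chebyshev's inequality gives $p_j(0)\ge c$. Regularity gives $p_j(x)\ge p_j(0)e^{-K(1+|x|)^{1+\beta}}$, and integrating this gives $p_j(0)\le C$. By Cauchy–Schwarz, $\int\sqrt{p_j}\le\sqrt{\pi(1+K)}$. Since $m\le\sqrt{t_j}\int\sqrt{p_j}$ and $t_j<p_j(0)$, part (i) follows.

Next, $\mathbb E\ell_j^3\le C\int e^{-\ell_j/2}\le C\int\sqrt{p_j/t_j}\le C$. On the centered interval $\{\ell_j\le1\}$, we have $p_j\ge t_j/e$, so its length is at most $C$. On this interval $g_j\ge c$, and $\ell_j$ is $C$-Lipschitz with range $[0,1]$. The law of $\ell_j$ therefore dominates $c$ times the uniform law on $[0,1]$. This gives $L_j\ge c$ and

$$|\psi_j(\xi)|\le1-c+c\,\Bigl|\frac{\sin(\xi/2)}{\xi/2}\Bigr|,$$

which proves (ii).

The identity $h_j(m)=\log(m/t_j)+L_j$ now bounds the entropy. Let $g$ be the profile clipped at mass $\tau$, and put $f=(p_j-\tau g)/(1-\tau)$. Then $f\le C$, so $h(f)\ge-C$. The density $\frac\tau mg+(1-\frac\tau m)f$ is at most $p_j/m$. Equation (10) and concavity of entropy give $h_j(m)\ge\frac\tau mh_j(\tau)-C(1-\frac\tau m)$, which proves (iii). ∎

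### B.2 A nearly flat joint density

**Lemma 2.** *The variable $T$ falls in any unit interval with probability at most $C/\sqrt d$. Moreover, there is a probability density $q$ on $\mathbb R^d$ with*

$$q\le C\sqrt d\,e^{-H(m)},\qquad q_j\le(1+C_0/d)\,g_j\quad\text{for all }j.$$

*Proof.* Write $\psi=\prod_k\psi_k$ and $\psi_{-j}=\prod_{k\ne j}\psi_k$. By Fourier inversion and Lemma 1(ii), for every $y$,

$$\mathbb E\,\phi(T+y)=\frac1{2\pi}\int e^{-\xi^2/2+i\xi y}\,\psi(\xi)\,d\xi\le\frac C{\sqrt d}.$$

This proves the first statement. Define

$$I=\mathbb E\,\phi(T),\qquad I_j=\frac1{2\pi}\int e^{-\xi^2/2}|\psi_{-j}(\xi)|\,d\xi.$$

The third-moment bound gives $\log\psi_k(\xi)=-\frac12\operatorname{Var}(\ell_k)\xi^2+O(|\xi|^3)$ on a fixed interval $|\xi|\le\xi_0\le1$. On this interval, $|\psi_k|\ge e^{-C\xi^2}$, so $I_j\ge c/\sqrt d$. Also, $\psi$ has an argument $\vartheta$ with $|\vartheta|\le Cd|\xi|^3$. Hence

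$$0\le|\psi_{-j}|-\operatorname{Re}\psi=|\psi_{-j}|\bigl(1-|\psi_j|\cos\vartheta\bigr)\le Ce^{-cd\xi^2}(\xi^2+d^2\xi^6).$$

For $|\xi|>\xi_0$, the same difference lies in $[0,2e^{-cd}]$. Integration gives $0\le I_j-I\le Cd^{-3/2}$. Thus $I\ge c/\sqrt d$ and $I_j/I\le1+C_0/d$.

Set $q=I^{-1}\phi(T)\prod_jg_j$. Equation (7) and $e^{-T}\phi(T)\le1$ give the height bound. Fourier inversion with $x_j$ held fixed gives $q_j\le g_jI_j/I$. ∎

### B.3 Evaluating the certificate

Take $m=\tau$. Summing over unit intervals with Lemma 2 gives $\mathbb E[(-T)_+e^T]\le C/\sqrt d$. Since $L\ge cd$, Eq. (8) proves the upper bound in Eq. (3).

Define $r_0$ by $|B_{r_0}|\det D=e^Hd^{-2}$. Stirling's formula gives $|B_{\sqrt d}|\asymp(2\pi e)^{d/2}d^{-1/2}$, so

$$d\log(r_0/\sqrt d)=-\Delta\sqrt{d/2}+O(1).$$

For $n\in\{d,d+2\}$, the Berry–Esseen theorem gives $\Pr(\chi_n^2\le x)=\Phi((x-n)/\sqrt{2n})+O(d^{-1/2})$ uniformly in $x$. At $x=de^{t\sqrt{2/d}}$ with $|t|\le\log d$, the argument of $\Phi$ is $t+O((1+t^2)/\sqrt d)$. The probability is then $\Phi(t)+O(d^{-1/2})$, and monotonicity extends this estimate to all $t$. Since $\Phi$ is Lipschitz, for every real $y$,

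$$\Pr\bigl(\chi_n^2\le r_0^2e^{2y/d}\bigr)=\Phi(-\Delta)+O\Bigl(\frac{1+|y|}{\sqrt d}\Bigr).\tag{11}$$

The bound on $W$ gives $r^d\le C\sqrt d\,r_0^d$. Lemma 1 gives $\zeta\le C$ and $r\le C\sqrt d$, so the last term of $G_2$ is at most $e^{-cd}$. The event $\rho^2>2d$ has probability $O(1/d)$. Outside it, the minimum in $G_2$ is at most $(1-\tau)\min\{1,C(r_0/\rho)^{d/2}\}$.

Let $\mathcal E$ be an independent standard exponential variable. Applying Eq. (11) conditionally on $\mathcal E$ gives

$$\mathbb E\min\{1,C(r_0/\rho)^{d/2}\}=\Pr\bigl(\rho^2\le r_0^2e^{4(\mathcal E+\log C)/d}\bigr)\le\Phi(-\Delta)+O(d^{-1/2}).$$

Thus $G_2\ge\tau+(1-\tau)\Phi(\Delta)-C/\sqrt d$. Together with Theorem 1, this proves the first two inequalities in Eq. (4).

### B.4 A matching joint distribution

Choose $m=\tau+C_1/d$, with $C_1$ large enough that

$$(\tau+3/d)(1+C_0/d)\le(1-1/d)\,m.$$

Here $t_j$ denotes the clipping height at mass $m$. We build a density $p=P_1+P_2+P_3+P_4$ whose marginals are exactly $p_j$.

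**Flat part.** Let $P_1=(\tau+3/d)q$, with $q$ from Lemma 2. Its marginals are at most $(1-1/d)\min(p_j,t_j)$. Lemma 1(iii) gives $H(m)\ge H-C$, so

$$P_1\le\lambda:=C\sqrt d\,e^{-H}.$$

Applying Eq. (6) to $P_1$ gives $W\ge3/(d\lambda)$, which completes Eq. (3).

**Core.** The densities $f_j=(p_j-t_j)_+/(1-m)$ are continuous, symmetric decreasing, and bounded by $C$. They are supported in $[-R,R]$ for a constant $R$. Their quantile functions $Q_j$ extend continuously to $[0,1]$. Write $Q=(Q_1,\dots,Q_d)$, and let $U$ be uniform on $(0,1)$ and independent of $Z$.

We approximate the law of $Q(U)$ by a density using the usual checkerboard construction. Pick one of $N$ equal subintervals of $(0,1)$ uniformly, draw $U_1,\dots,U_d$ independently and uniformly in it, and return $(Q_j(U_j))_j$. The resulting density $\mu_N$ has marginals $f_j$ and converges weakly to the law of $Q(U)$. If $\omega_N$ is the largest increment of any $Q_j$ over a subinterval, its support has volume at most $2R\,\omega_N^{d-1}\to0$. Set

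$$P_2=m_2\,\mu_N,\qquad m_2=(1-1/d)(1-m).$$

The marginals of $P_1+P_2$ are at most $(1-1/d)p_j$.

**Cushion.** Let $\varrho^2=\min\{3d/2,\ r_0^2e^{-2C_3\eta_d/d}\}$. The constant $C_3$ is chosen last, and no constant in the construction depends on it. Let $Y$ be independent of $U$ with density

$$\nu(y)=S^{-1}e^{(\varrho^2-|y|^2)/4}\,1\{|y|\le\varrho\}.$$

Since $1-v^{2/d}\le\frac2d\log\frac1v$, the normalizing constant satisfies

$$S=|B_\varrho|\int_0^1e^{\varrho^2(1-v^{2/d})/4}\,dv\le|B_\varrho|\int_0^1v^{-3/4}\,dv=4|B_\varrho|.\tag{12}$$

The density of $Y_j$ is the $\mathcal N(0,2)$ density times a nonincreasing function of $|y_j|$. Hence $|Y_j|$ is stochastically dominated by $\sqrt2|Z_1|$. The density $k$ of $Q(U)+DY$ therefore has marginals

$$k_j(x)=\mathbb Ef_j(x-\sigma_jY_j)\le C\Pr(K|Y_j|\ge|x|-R)\le Ce^{-cx^2}.$$

Put $M=R+2K\sqrt{\log d}$. Lemma 1(i) gives $k_j\le e^{C_4\eta_d}p_j$ on $[-M,M]$. For $\beta<1$, this follows from the Gaussian decay of $k_j$. For $\beta\ge1$, it follows from $(1+M)^{1+\beta}\le C\eta_d$. Set

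$$P_3=d^{-1}e^{-C_4\eta_d}\,k\,1_{[-M,M]^d}.$$

Its marginals are at most $p_j/d$.

**Remainder.** The marginals of $P_1+P_2+P_3$ are at most $p_j$. Let $P_4$ be the product of the residual marginals, normalized to the missing mass. Then $p\in\mathcal F$, and $\int(P_3+P_4)\le C_2/d$ for a constant $C_2$.

**The normal region.** Let $E=\{P_2>0\}\cup\{P_3+P_4>C_2\lambda\}$ and $\Lambda=(1+C_2)\lambda$. For large $N$, Markov's inequality gives $|E|\le2/(d\lambda)$. Outside $E$ we have $p\le\Lambda$, so

$$\int_{\{p\le\Lambda\}}p\ \ge\ \int_{E^c}P_1\ \ge\ \tau+\frac3d-\lambda|E|\ >\ \tau.$$

The threshold of any normal region $A$ is therefore at most $\Lambda$. Thus $A$ contains $\Omega=\{P_3>\Lambda\}$, which does not depend on $N$. The function $x\mapsto\Pr(x+DZ\in\Omega)$ is bounded and continuous. Keeping only the core and letting $N\to\infty$ gives

$$1-\mathcal C(D)\ge m_2\Pr\bigl(Q(U)+DZ\in\Omega\bigr).\tag{13}$$

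**Noisy core observations.** It remains to bound $k$ from below. Put $\bar u=\min(u,1-u)$ and $\delta(u,u')=D^{-1}(Q(u)-Q(u'))$. Then

$$k(Q(U)+DZ)=\frac1{\det D}\int_0^1\nu\bigl(Z+\delta(U,u')\bigr)\,du'.$$

Because $f_j$ is symmetric decreasing, $\bar u\le Rf_j(Q_j(u))$, so $Q_j'(u)\le R/\bar u$. Let $\mathcal I_u$ be the interval of length $\bar u/\sqrt d$ centered at $u$. For $u'\in\mathcal I_u$, it follows that $|Q_j(u)-Q_j(u')|\le R/\sqrt d$, and hence $|\delta(u,u')|\le KR$.

Let $\Xi$ be the average of $\sqrt d\,|\langle Z/|Z|,\delta(U,u')\rangle|$ over $u'\in\mathcal I_U$. Rotational invariance gives $\mathbb E\Xi\le KR$. The variable

$$J=5\Xi+K^2R^2+4\log(1/\bar U)$$

is nonnegative, is independent of $|Z|$, and has mean at most $C$.

Suppose that $|Z|^2\le\varrho^2-J$, so that in particular $|Z|^2\le3d/2$. On at least half of $\mathcal I_U$, the quantity averaged in $\Xi$ is at most $2\Xi$. There,

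$$|Z+\delta|^2\le|Z|^2+5\Xi+K^2R^2\le\varrho^2-4\log(1/\bar U).$$

Equation (12) then gives $\nu(Z+\delta)\ge1/(4\bar U|B_\varrho|)$. Integrating over this half of $\mathcal I_U$ yields

$$k(Q(U)+DZ)\ge\frac1{8\sqrt d\,|B_\varrho|\det D}\ge\frac18\,d^{3/2}e^{C_3\eta_d-H}.$$

If the point also lies in $[-M,M]^d$, the value of $P_3$ there is at least $\frac18e^{(C_3-C_4)\eta_d}\sqrt d\,e^{-H}$. Choose $C_3$ so that this exceeds $\Lambda$. The point then lies in $\Omega$.

By a union bound, $Q(U)+DZ$ leaves the cube with probability at most $2/d$. The density of $\chi_d^2$ is at most $C/\sqrt d$, and $\Pr(\chi_d^2>3d/2)\le8/d$. Independence of $J$ and $|Z|$, followed by Eq. (11), gives

$$\Pr\bigl(Q(U)+DZ\in\Omega\bigr)\ge\Pr(\chi_d^2\le\varrho^2)-\frac{C\,\mathbb EJ}{\sqrt d}-\frac2d\ge\Phi(-\Delta)-\frac{C\eta_d}{\sqrt d}.$$

Since $m_2=1-\tau-O(1/d)$, Eq. (13) proves the last inequality in Eq. (4). ∎

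## C NOISE ALLOCATION: PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** Constants may now depend on $\alpha$. For large $d$, Eq. (4) shows that $\mathcal C(D)\ge\alpha$ requires $\Delta\ge z-C\eta_d/\sqrt d$. It also shows that $\Delta\ge z+C/\sqrt d$ is sufficient. By the definition of $\Delta$,

$$\frac1d\sum_j\log\sigma_j=\log\bar a+\frac\Delta{\sqrt{2d}}-\frac{3\log d}{2d}.$$

The arithmetic–geometric mean inequality gives the lower bound on $s$. The shared scale with $\Delta=z+C/\sqrt d$ lies in $[1/K,K]$ for large $d$ and gives the upper bound. ∎

**Proof of Corollary 2.** Conditioning on $X_j^\star$ and applying the bathtub principle gives $G_1(D)\ge\Pr(\chi_d^2>r^2)$. If $\sigma_j\ge\theta a_j$ for all $j$, then $W\le e^H$ implies

$$r^2\le2e\,\Gamma(1+d/2)^{2/d}/\theta^2=x_\alpha.$$

Hence $\mathcal C(D)\ge\alpha$.

Since $g_j\le p_j^\star/\tau$, its second moment is at most $v_j/\tau$ and its fourth moment is at most $M_4=\kappa_jv_j^2/\tau$. Gibbs' inequality against $\mathcal N(0,v_j/\tau)$ gives $a_j\le\sqrt{v_j/\tau}$. Against the density proportional to $e^{-x^4/(4M_4)}$, it gives $e^{h_j}\le2\Gamma(5/4)(4eM_4)^{1/4}$. As $2\Gamma(5/4)(4e)^{1/4}/\sqrt{2\pi e}<0.8$, Eq. (5) follows.

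For the last statement, put $\kappa=\min(\kappa_j,1/\tau)\ge4$. Define $b^4=5\kappa/(2\tau)$ and $y^2=(3-\tau b^2)/(1-\tau)\in(0,3]$. The mixture

$$(1-\tau)\operatorname{Unif}[-y,y]+\tau\operatorname{Unif}[-b,b]$$

has variance one and fourth moment at most $9/5+\kappa/2<\kappa$. Convolve it with a Laplace density of small scale $\varepsilon$, and rescale to unit variance. The result is a profile that is $(K,0)$-regular for some $K$ and has kurtosis below $\kappa$.

Convolution does not decrease entropy. The profile therefore dominates $\tau f$ for a density $f$ with $h(f)\ge\log(2b)-o(1)$ as $\varepsilon\to0$. For small $\varepsilon$, Eq. (10) gives

$$a_j\ge\frac{2b}{\sqrt{2\pi e}}-o(1)>0.6\,(\kappa/\tau)^{1/4}=0.6\min\bigl\{\tau^{-1/2},(\kappa_j/\tau)^{1/4}\bigr\}.\qquad∎$$
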